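\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\ub}{\overline u}
\newcommand{\ul}{\hat u}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Production Transport:\\ Iteration Bounds Independent of the Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized alternating Sinkhorn algorithms GAS-I and GAS-II of Fan, Wu and Wu for optimal production transport. Their bound for reaching residual $\delta$ with GAS-II is $O(\sqrt N LR/\delta)$ iterations, where $N$ is the problem size and $R$ grows at least like the inverse of the regularization parameter $\eps$. We show that route capacities can remove the dependence on both $N$ and $\eps$. For regular data on a mesh of size $h$ and a smooth cost whose mixed Hessian has rank at least three, both algorithms need only $O(\log(1/\delta))$ iterations, uniformly in $N$ and $\eps$, whenever $\eps\ge h$ or $\delta$ exceeds a constant multiple of $h$. This includes the quadratic cost in every dimension $d\ge3$. The rank condition is sharp, since no uniform linear rate holds on the planar grid. For ranks one and two, and for rough marginals, we obtain the uniform bounds $O(\delta^{-2})$ and $O(\delta^{-1}\log(1/\delta))$ under similar mesh conditions. We also give an explicit bound for arbitrary strictly feasible data.
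\end{abstract}

\section{Introduction}

Optimal Transport (OT), posed by Monge and turned into a linear program by Kantorovich, asks for the cheapest way to match a given supply with a given demand. Korman and McCann \cite{KM} studied the problem with a capacity on each route. They showed that, for a nondegenerate cost, an optimal plan leaves almost every route either empty or full. Fan, Wu and Wu \cite{FWW} also let the supply of each producer vary in an interval. After the production cost is absorbed into $C$ and the lower capacities are shifted to zero, their Optimal Production Transport (OPT) model reads
\begin{equation}\label{opt}
\min_{\gamma\in\R^{N\times N}}\ \langle C,\gamma\rangle
\quad\text{s.t.}\quad \ul\le\gamma\one\le\ub,\quad \gamma^T\one=v,\quad 0\le\gamma\le\eta .
\end{equation}
Building on the Double Regularization Method (DRM) \cite{DRM}, they regularize \eqref{opt} with a parameter $\eps$ and solve it by two Generalized Alternating Sinkhorn algorithms, GAS-I and GAS-II. Their main theorem states that GAS-II reaches Euclidean residual $\delta$ within
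\begin{equation}\label{old}
\big\lceil 4+8\sqrt N LR/\delta\big\rceil
\end{equation}
iterations. Here $L$ is a bound on the dual Hessian that is not estimated, and $R\ge\max_{ij}C_{ij}/\eps$. The constant $R$ also involves an assumed lower bound on $\gamma_{ij}/\eta_{ij}$ along the whole run. GAS-I is not analyzed.

The sharper bounds known for related algorithms also depend on $\eps$. For the classical Sinkhorn algorithm, the Hilbert metric gives a contraction factor exponentially close to one \cite{FL}, and dual descent gives about $\|C\|_\infty/(\eps\delta)$ iterations \cite{DGK}. Peyr\'e \cite{Pey} extended the latter analysis to two-block Bregman projections, and Wang \cite{Wang} proved the sharp $O(1/l)$ rate when dual solutions need not exist. He \cite{He} obtained a dimension-free $O(\log(1/\delta))$ bound, with a constant exponential in the typical size of $C_{ij}/\eps$. For marginals with densities, Chizat, Delalande and Va\v skevi\v cius \cite{CDV} proved contraction factors $1-\Theta(\eps^2)$ and $1-\Theta(\eps)$, the latter being tight for Gaussian marginals. For quadratic regularization, linear rates at fixed $\eps$ are given in \cite{GNR}.

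In this paper, we prove that the GAS algorithms, and hence DRM, need not slow down as $\eps\to0$. For regular instances with mesh size $h$ and a cost of rank at least three, the $\ell_1$ residual $E_l$ after $l$ iterations satisfies
\[
E_l\le Ke^{-l/K}\quad(\eps\ge h),\qquad E_l\le K\big(e^{-l/K}+h\big)\quad(\eps<h),
\]
where $K$ depends on neither $\eps$ nor $N$. We know of no earlier bound for these algorithms that is uniform in $\eps$. The result needs geometric hypotheses that \eqref{old} does not, so we also prove a bound for arbitrary strictly feasible data.

There are two difficulties. (1) The dual Hessian has weights of order $1/\eps$ on the routes that are neither empty nor full, so its size must be controlled at every iterate. (2) These routes concentrate near the zero set of a function that is only known to be Lipschitz. A uniform linear rate requires them to connect all producers and consumers in a quantitative way.

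For (1), we use H\"ormander's bound for oscillatory integral operators \cite{Hor}, which is unaffected by adding $f(x)+g(y)$ to the phase. The link between such bounds and sublevel sets is classical; see Carbery, Christ and Wright \cite{CCW}. For (2), we prove an inequality for the perimeter of a weak cut at each length scale, and propagate it from the scale $\max(\eps,h)$ to scale one. This is the main new step. The other tools are borrowed: the maximum principle and the counting argument follow \cite{DGK,Pey}, the passage from cuts to a spectral gap is Cheeger's \cite{Che}, and the passage from an error bound to a linear rate follows Luo and Tseng \cite{LT}.

Section \ref{sec:model} recalls the algorithms and defines the instances. Section \ref{sec:conv} states and proves the convergence theorems. Section \ref{sec:2d} shows that rank three cannot be lowered, Section \ref{sec:app} applies the result to the unregularized model, and Section \ref{sec:end} concludes.

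\section{Regularized OPT Model}\label{sec:model}

\subsection{The GAS Algorithms}

Put $\Delta=\ub-\ul$, $k_1=\sum_i\ub_i-\sum_jv_j$ and $k_2=\sum_jv_j-\sum_i\ul_i$. We always assume \emph{strict feasibility}: some feasible $\gamma^\circ$ satisfies $0<\gamma^\circ_{ij}<\eta_{ij}$ for all $i,j$, and $\ul_i<(\gamma^\circ\one)_i<\ub_i$ whenever $\Delta_i>0$. Let
\[
\varphi_\eps(\tau)=\eps\ln(1+e^{\tau/\eps}),\qquad S_\eps(\tau)=\varphi_\eps'(\tau)=\frac1{1+e^{-\tau/\eps}} .
\]
We will often use the elementary facts
\begin{equation}\label{S}
\begin{gathered}
\eps S_\eps'=S_\eps(1-S_\eps),\qquad \tfrac14e^{-|\tau|/\eps}\le\eps S'_\eps(\tau)\le e^{-|\tau|/\eps},\\
\ln S_\eps,\ \ \ln(1-S_\eps)\ \text{ and }\ \ln S'_\eps\ \text{ are $(1/\eps)$-Lipschitz.}
\end{gathered}
\end{equation}
For $f,g\in\R^N$ and $t\in\R$, write $s_{ij}=f_i+g_j-C_{ij}$. The dual of the regularized model of \cite{FWW} reduces to minimizing the convex function
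\[
F(f,g,t)=\sum_{i,j}\eta_{ij}\varphi_\eps(s_{ij})+\sum_i\Delta_i\varphi_\eps(f_i+t)-\langle f,\ub\rangle-\langle g,v\rangle-k_1t .
\]
The plan is $\gamma_{ij}=\eta_{ij}S_\eps(s_{ij})$, and the two slack variables are $z_i=\Delta_iS_\eps(f_i+t)$ and $\Delta_i-z_i$. Thus
\[
\nabla_fF=\gamma\one+z-\ub,\qquad \nabla_gF=\gamma^T\one-v,\qquad \partial_tF=\textstyle\sum_iz_i-k_1 .
\]
We call $\nabla_fF=0$ the \emph{row equations} and $\nabla_gF=0$ the \emph{column equations}. Written in the variables $e^{f_i/\eps}$, $e^{g_j/\eps}$ and $e^{t/\eps}$, these equations and $\partial_tF=0$ are exactly the three sets of equations solved by GAS-II.

Starting from $g^0$ and $t^0=0$, one iteration of GAS-II therefore minimizes $F$ exactly in $f$, then in $g$, then in $t$, producing $(f^{l+1},g^{l+1},t^{l+1})$. GAS-I omits the last step and keeps $t=0$. If $\Delta=0$, then $F$ does not depend on $t$, we keep $t=0$, and both algorithms are DRM. For $l\ge1$ the residual is
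\[
E_l=\|\gamma^l\one+z^l-\ub\|_1 .
\]
The column equations hold after each iteration, and the quantity in the GAS-II stopping criterion of \cite{FWW} equals $2\|\gamma^l\one+z^l-\ub\|_2\le2E_l$.

With $z^\circ=\ub-\gamma^\circ\one$, the function $F$ differs by a constant from
\[
\sum_{i,j}\big[\eta_{ij}\varphi_\eps(s_{ij})-\gamma^\circ_{ij}s_{ij}\big]+\sum_{i:\Delta_i>0}\big[\Delta_i\varphi_\eps(f_i+t)-z_i^\circ(f_i+t)\big].
\]
Each bracket is coercive in its scalar argument, and the arguments range over an affine space. Hence $F$ has a minimizer $\Xi^*=(f^*,g^*,t^*)$. Since $F$ is invariant under the \emph{shift} $(f,g,t)\mapsto(f+\tau,g-\tau,t-\tau)$, we take $t^*=0$. We put $D=\|g^0-g^*\|_\infty$.

\subsection{Sampled and Regular Instances}

Fix compact convex sets $\Omega_1,\Omega_2\subset\R^d$ with nonempty interior, a function $c$ that is $C^\infty$ near $\Omega_1\times\Omega_2$, and a number $\Lambda\ge2$. The \emph{rank} $\rho$ is the minimum over $\Omega_1\times\Omega_2$ of the rank of $\nabla_x\nabla_yc$. For $c=|x-y|^2$ we have $\rho=d$. Lebesgue measure is denoted by $|\cdot|$.

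\begin{definition}
Let $0<h\le1$. Suppose that there are points $x_i\in\Omega_1$, $y_j\in\Omega_2$ and measurable partitions $\{X_i\}$ of $\Omega_1$, $\{Y_j\}$ of $\Omega_2$ with $|x-x_i|\le h$ on $X_i$ and $|y-y_j|\le h$ on $Y_j$. An instance of \eqref{opt} is \emph{sampled} with mesh size $h$ if
\begin{itemize}
\item[(S1)] $C_{ij}=c(x_i,y_j)+p_i$ with $|p_i|\le\Lambda$;
\item[(S2)] $\eta_{ij}=a_iv_j$, where $0<a_i\le\Lambda|X_i|$, $0<v_j\le\Lambda|Y_j|$ and $\sum_jv_j=1$;
\item[(S3)] $0\le\ul_i\le\ub_i$ and $0<\ub_i\le(1-1/\Lambda)a_i$, and either $k_1=k_2=0$ (so that $\Delta=0$) or $k_1,k_2\ge1/\Lambda$.
\end{itemize}
It is \emph{regular} if in addition
\begin{itemize}
\item[(R1)] $a_i\ge|X_i|/\Lambda$, $v_j\ge|Y_j|/\Lambda$, $\ul_i\ge a_i/\Lambda$, and either $\Delta=0$ or $\Delta_i\ge a_i/\Lambda$ for all $i$;
\item[(R2)] $p_i$, $\ub_i/a_i$ and $\Delta_i/a_i$ are $\Lambda$-Lipschitz functions of $x_i$.
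\end{itemize}
\end{definition}

The capacity $\eta=2\ub v^T$ used in the experiments of \cite{FWW} has the product form in (S2). No continuity of the weights $a_i,v_j$ is required, even for regular instances. A sampled instance is strictly feasible: take $\gamma^\circ=uv^T$ with $u=\ul+k_2\Delta/(k_1+k_2)$, or $u=\ul$ if $\Delta=0$. It also satisfies
\begin{equation}\label{suma}
(1-1/\Lambda)^{-1}\le\textstyle\sum_ia_i\le\Lambda|\Omega_1| .
\end{equation}

For sampled instances we assume $0<\eps\le1$ and $\|g^0\|_\infty\le\Lambda$. This covers $g^0=0$, and it covers the choice $g^0=-\eps\ln N$ of \cite{FWW} when $\eps\ln N\le\Lambda$. We set
\[
h_\eps=0\ \text{ if }\eps\ge h,\qquad h_\eps=h\ \text{ if }\eps<h .
\]
Constants $K,K_1,\dots$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Omega_1,\Omega_2,c,\Lambda$. In particular, they do not depend on $N$, $h$ or $\eps$.

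\section{Convergence Analysis of the GAS Algorithms}\label{sec:conv}

We first state the results, beginning with the main one. Each holds for both GAS-I and GAS-II.

\begin{theorem}\label{thm:main}
Let $\rho\ge3$. There is a constant $K$ such that, for every regular instance and every $l\ge1$,
\[
E_l\le K\big(e^{-l/K}+h_\eps\big).
\]
Hence, if $\eps\ge h$ or $\delta\ge2Kh$, then $E_l\le\delta$ for all $l\ge K\ln(2K/\delta)$.
\end{theorem}

\begin{theorem}\label{thm:rough}
Let $\rho\ge1$. For $0<\delta\le1/2$ put $n_1(\delta)=\delta^{-2}$, $n_2(\delta)=\delta^{-1}\ln(1/\delta)$, and $n_\rho(\delta)=\delta^{-1}$ for $\rho\ge3$. There is a constant $K$ such that, for every sampled instance with $Kn_\rho(\delta)h_\eps\le1$, we have $E_l\le\delta$ for some $l\le Kn_\rho(\delta)$.
\end{theorem}

\begin{theorem}\label{thm:gen}
For an arbitrary strictly feasible instance, let
\[
\omega(\tau)=\sup_{f,g}\sum_{i,j}\eta_{ij}\big[S_\eps(s_{ij}+\tau)-S_\eps(s_{ij}-\tau)\big].
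\]
If $\delta,\tau>0$ satisfy $\omega(\tau)\le\delta/4$ or $\tau\le\eps\delta/(4\|\ub\|_1)$, then $E_l\le\delta$ for some $l\le2+16D/\tau$. In particular, $2+64\|\ub\|_1D/(\eps\delta)$ iterations always suffice.
\end{theorem}

The last bound is the analogue for OPT of those in \cite{DGK,Pey}. Unlike \eqref{old}, it uses no Hessian constant and no assumption on the iterates. The modulus $\omega$ is what allows us to remove $\eps$.

\subsection{General Instances}

We start with a maximum principle.

\begin{lemma}\label{lem:max}
The iterates are well defined, and $\|f^l-f^*\|_\infty$, $\|g^l-g^*\|_\infty$ and $|t^l|$ are at most $D$.
\end{lemma}

\begin{proof}
The derivative $\partial F/\partial f_i$ depends only on $(f_i,g,t)$. It is strictly increasing in $f_i$, nondecreasing in $g_j$ and $t$, and shift invariant. Let $\|g-g^*\|_\infty\le D$ and $|t|\le D$. Its value at $(f_i^*+D,g,t)$ is at least its value at $(f_i^*+D,g^*-D,-D)$, which is zero. Similarly, its value at $(f_i^*-D,g,t)$ is at most zero. So it has a unique root, which is within $D$ of $f_i^*$. The same argument applies to the updates of $g_j$ and $t$, and induction completes the proof.
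\end{proof}

For $l\ge0$, consider the point $\Xi^l=(f^{l+1},g^l,t^l)$ reached after a row update, and put
\[
G_l=F(\Xi^l)-F(\Xi^*),\qquad q^l=\nabla_gF(\Xi^l),\qquad e_l=\|q^l\|_1 .
\]
The row equations hold at $\Xi^l$. Hence the plan there has mass at most $\|\ub\|_1$, so $e_l\le2\|\ub\|_1$. Shift invariance gives $\partial_tF(\Xi^l)=-\sum_jq^l_j$. By convexity and Lemma \ref{lem:max},
\begin{equation}\label{gap}
G_l\le J_l:=\langle\nabla F(\Xi^l),\Xi^l-\Xi^*\rangle=\sum_jq_j^l\,(g_j^l-t^l-g_j^*)\le2De_l .
\end{equation}
The update of $g_j$ moves all entries of column $j$ in the same direction, by $|q_j^l|$ in total. Likewise, the update of $t$ moves $z$ by at most $e_l$ in $\ell_1$. Therefore
\begin{equation}\label{res}
E_{l+1}\le2e_l .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Suppose that $e_l>\delta/2$, and let $s$ be the matrix at $\Xi^l$. We claim that, for $0\le\sigma\le\tau e_l/\delta$,
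\begin{equation}\label{step}
\sum_{i,j}\eta_{ij}\big|S_\eps(s_{ij}-\sigma\sign q^l_j)-S_\eps(s_{ij})\big|\le e_l/2 .
\end{equation}
In the first case, let $m=\lfloor2e_l/\delta\rfloor\ge e_l/\delta$. Telescoping and adding constants to $f$ show that $\omega(m\tau)\le m\omega(\tau)\le e_l/2$, which gives \eqref{step}. In the second case, $\sigma/\eps\le e_l/(4\|\ub\|_1)\le1/2$. By \eqref{S}, the sum is at most $(e^{\sigma/\eps}-1)\|\ub\|_1\le2\sigma\|\ub\|_1/\eps\le e_l/2$.

Thus $\sigma\mapsto F(f^{l+1},g^l-\sigma\sign q^l,t^l)$ has derivative at most $-e_l/2$ on this interval. The algorithm does at least as well as this trial step, so
\[
G_l-G_{l+1}\ge\lambda e_l^2,\qquad\lambda=\tau/(2\delta).
\]
Now suppose that $e_l>\delta/2$ for all $l<2n$, where $n\ge1$. By \eqref{gap}, $1/G_{l+1}\ge1/G_l+\lambda/(4D^2)$ for $l<n$, so $G_n\le4D^2/(\lambda n)$. The next $n$ steps give $G_n>n\lambda\delta^2/4$. Hence $n<8D/\tau$. Taking $n=\lfloor8D/\tau\rfloor+1$ and using \eqref{res} proves the theorem.
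\end{proof}

\subsection{Sampled Instances}

To apply Theorem \ref{thm:gen} we need bounds on $D$ and $\omega$. They come from the next two lemmas.

\begin{lemma}\label{lem:D}
For a sampled instance, every solution $g$ of the column equations satisfies $|g_j-g_{j'}|\lesssim|y_j-y_{j'}|$. The minimizer can be chosen so that $\|g^*\|_\infty\lesssim1$, and hence $D\lesssim1$.
\end{lemma}

\begin{proof}
The column equations read $\sum_ia_iS_\eps(f_i+g_j-C_{ij})=1$. By monotonicity, $g_j-g_{j'}\le\max_i(C_{ij}-C_{ij'})\lesssim|y_j-y_{j'}|$. If $\Delta=0$, we can shift $(f^*,g^*)$ so that $g_1^*=0$, and we are done.

Otherwise let $\zeta_i=S_\eps(f_i^*)$. Then $\sum_i\Delta_i\zeta_i=k_1$, $\sum_i\Delta_i(1-\zeta_i)=k_2$, and the row equations give
\[
\Delta_i(1-\zeta_i)/a_i\le\textstyle\sum_jv_jS_\eps(s^*_{ij})\le1-1/\Lambda .
\]
By \eqref{suma}, some row has $\zeta_i\ge\Delta_i\zeta_i/a_i\gtrsim1$, so $f_i^*\ge-K\eps$. This row has an entry $s^*_{ij}\le K\eps$, so $\min_jg_j^*$ is bounded above by a constant. Similarly, some row has $1-\zeta_i\ge\Delta_i(1-\zeta_i)/a_i\gtrsim1$. For this row $f_i^*\le K\eps$ and some $s^*_{ij}\ge-K\eps$, so $\max_jg^*_j$ is bounded below by a constant. The oscillation of $g^*$ is $O(1)$, and the claim follows.
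\end{proof}

We fix this minimizer from now on. We will use H\"ormander's theorem in the following form (\cite{Hor}; see also \cite[Ch.~IX, \S1]{Stein}). Let $\chi\in C_c^\infty(\R^n\times\R^n)$, and let $\Phi$ be real and smooth with $\det\nabla_x\nabla_y\Phi\ne0$ on the support of $\chi$. Then, for real $\lambda\neq0$,
\[
\Big|\iint e^{\mathrm i\lambda\Phi(x,y)}\chi(x,y)\alpha(x)\beta(y)\,dx\,dy\Big|\le K_{\Phi,\chi}|\lambda|^{-n/2}\|\alpha\|_2\|\beta\|_2 .
\]
The constant is uniform over compact smooth families of such pairs $(\Phi,\chi)$. For the quadratic cost, Plancherel's theorem can be used instead.

\begin{lemma}\label{lem:osc}
Let $\rho\ge1$ and $\kappa>0$, and let $s(x,y)=f(x)+g(y)-c(x,y)$ with $f,g$ real and measurable. Then $\iint_{\Omega_1\times\Omega_2}S'_\kappa(s)\lesssim L_\rho(\kappa)$, where $L_1=\kappa^{-1/2}$, $L_2=\ln(2+1/\kappa)$, and $L_\rho=1$ for $\rho\ge3$. If $\rho\ge3$, then for all measurable $A\subset\Omega_1$ and $B\subset\Omega_2$,
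\begin{equation}\label{small}
\iint_{A\times B}S'_\kappa(s)\lesssim(|A||B|)^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $n=\min(\rho,3)$ and $m=|A||B|>0$. Choose a finite smooth partition of unity near $\Omega_1\times\Omega_2$ such that, on the support of each piece, a fixed $n\times n$ minor of $\nabla_x\nabla_yc$ does not vanish. Apply H\"ormander's theorem in the variables of that minor, with $\Phi=-c$, $\alpha=1_Ae^{\mathrm i\lambda f}$ and $\beta=1_Be^{\mathrm i\lambda g}$. Integrating in the remaining variables by the Cauchy--Schwarz inequality, we obtain
\[
\Big|\iint_{A\times B}e^{\mathrm i\lambda s}\Big|\lesssim\min\big(m,\ |\lambda|^{-n/2}m^{1/2}\big).
\]
By \eqref{S}, $S'_\kappa(s)\lesssim\kappa/(\kappa^2+s^2)=\frac12\int_\R e^{-\kappa|\lambda|}e^{\mathrm i\lambda s}d\lambda$. Hence
\[
\iint_{A\times B}S'_\kappa(s)\lesssim\int_0^\infty e^{-\kappa\lambda}\min\big(m,\lambda^{-n/2}m^{1/2}\big)\,d\lambda .
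\]
For $n=1,2$ this is $O(L_n(\kappa))$. For $n=3$, drop the exponential and split the integral at $\lambda=m^{-1/3}$. Both parts are $O(m^{2/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Let $\tau>0$ satisfy $\tau\ge h_\eps$, and put $\kappa=\max(\tau,\eps)$. Then $\kappa\ge h$. For every real $s$,
\[
S_\eps(s+\tau)-S_\eps(s-\tau)\lesssim\tau S'_\kappa(s).
\]
For $\tau\le\eps$ this follows from the Lipschitz bound on $\ln S_\eps'$. For $\tau>\eps$ the left side is at most $\min(1,e^{-(|s|-\tau)/\eps})\le e^{1-|s|/\tau}$, and \eqref{S} applies.

Given vectors $f,g$, put $f(x)=f_i-p_i$ on $X_i$ and $g(y)=g_j$ on $Y_j$. On $X_i\times Y_j$, the function $f(x)+g(y)-c(x,y)$ differs from $s_{ij}$ by $O(h)=O(\kappa)$, so their images under $S'_\kappa$ are comparable. Since $\eta_{ij}\lesssim|X_i||Y_j|$, Lemma \ref{lem:osc} gives
\[
\omega(\tau)\lesssim\tau L_\rho(\kappa)\le\tau L_\rho(\tau).
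\]
For a sufficiently large constant $K_1$, the choice $\tau=1/(K_1n_\rho(\delta))$ gives $\omega(\tau)\le\delta/4$, provided that $\tau\ge h_\eps$. Theorem \ref{thm:gen} and Lemma \ref{lem:D} finish the proof.
\end{proof}

\subsection{A Uniform Spectral Gap}\label{sec:gap}

Throughout this subsection $\rho\ge3$ and $0<\kappa\le1$. We fix $M\ge1$ and allow constants to depend on $M$, but not on $\kappa$. A function $s=f(x)+g(y)-c(x,y)$ on $\Omega_1\times\Omega_2$ is \emph{admissible} if it is $M$-Lipschitz and $|s|\le M$. It is \emph{row balanced} if
\[
\int S_\kappa(s(x,y))\,dy\ge\frac1M\quad\text{and}\quad\int\big(1-S_\kappa(s(x,y))\big)\,dy\ge\frac1M\qquad\text{for all }x.
\]
\emph{Column balanced} is defined symmetrically. For admissible $s_0,s_1$, put $s_\theta=(1-\theta)s_0+\theta s_1$ and define the secant kernel
\begin{equation}\label{W}
W=\int_0^1S'_\kappa(s_\theta)\,d\theta,\qquad\text{so that}\qquad S_\kappa(s_1)-S_\kappa(s_0)=W\cdot(s_1-s_0).
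\end{equation}
We write $W(A\times B)=\iint_{A\times B}W$. The kernel $W$ inherits the bound \eqref{small}. Decomposing functions into their level sets, we obtain
\begin{align}
\iint W|\alpha(x)||\beta(y)|&\lesssim\|\alpha\|_2\|\beta\|_2,\label{L2}\\
\iint_{Z\times\Omega_2}W\,b(y)&\lesssim|Z|^{2/3}\|b\|_1^{2/3}\qquad\text{if }0\le b\lesssim1.\label{L1}
\end{align}
Indeed, $\int_0^\infty\min(|\Omega_1|,\|\alpha\|_2^2/\lambda^2)^{2/3}d\lambda\lesssim\|\alpha\|_2$ gives \eqref{L2}, and Jensen's inequality gives \eqref{L1}. Taking $s_1=s_0$ shows that these bounds also hold for $S'_\kappa(s_0)$.

Lower bounds come from the Poincar\'e inequality $\int_O|w-\bar w|\le\frac12\diam(O)\int_O|\nabla w|$, where $O$ is bounded and convex and $\bar w$ is the mean of $w$ on $O$ \cite{AD}. If $w:O\to[0,1]$ is Lipschitz, then $\bar w(1-\bar w)$ is the mean of $w(1-w)+(w-\bar w)^2$, and so
\begin{equation}\label{P1}
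\bar w(1-\bar w)\le\frac1{|O|}\int_O\big(w(1-w)+\diam(O)|\nabla w|\big).
\end{equation}
Let $\Omega$ be $\Omega_1$ or $\Omega_2$. We apply \eqref{P1} to $T(w)=3w^2-2w^3$, which satisfies $w^2\le T(w)\le3w$, $1-T(w)=T(1-w)$ and $T'(w)=6w(1-w)$. This gives
\begin{equation}\label{P2}
\int_\Omega w\gtrsim1\ \text{ and }\int_\Omega(1-w)\gtrsim1\quad\Longrightarrow\quad\int_\Omega w(1-w)(1+|\nabla w|)\gtrsim1 .
\end{equation}

Let $r_0=1+\diam\Omega_1+\diam\Omega_2$. For $y\in\Omega$, let $O_r(y)=\{y'\in\Omega:|y-y'|\le r\}$. This set is convex, and $|O_r(y)|\asymp r^d$ for $0<r\le r_0$. The kernel $W$ may vary on the scale $\kappa$. We first build a substitute with controlled variation on any larger scale $r$.

\begin{lemma}\label{lem:smooth}
Let $s_0$ be row balanced. There is a constant $c_0>0$ such that, for every $r\in[\kappa,r_0]$, some Lipschitz function $W_r\ge0$ satisfies
\begin{itemize}
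\item[(a)] $\int W_r(x,y)\,dy\ge c_0$ for all $x$;
\item[(b)] $W_r(x,y)\lesssim W(x,y)+r^{-d}\int_{O_r(y)}W(x,y')\,dy'$;
\item[(c)] $\int|\nabla_xW_r|\,dy\lesssim r^{-1}\int(W+S'_\kappa(s_0))\,dy$ for almost all $x$.
\end{itemize}
In particular, $\int W(x,y)\,dy\gtrsim1$ for all $x$.
\end{lemma}

\begin{proof}
Let $w_\theta=S_\kappa(s_\theta)$, and let $\bar w_\theta(x,y)$ be the mean of $w_\theta(x,\cdot)$ on $O_r(y)$. Define
\[
W_r=\int_0^1\Big(\frac{\bar w_\theta(1-\bar w_\theta)}r+|w_\theta-w_0|\Big)d\theta .
\]
For (a), fix $x$ and $\theta$. If $\int|w_\theta-w_0|\,dy\ge1/(2M)$, the second term suffices. Otherwise $w_\theta$ and $1-w_\theta$ both have integral at least $1/(2M)$. By Fubini's theorem, $\bar w_\theta$ and $1-\bar w_\theta$ then have integrals $\gtrsim1$. As a function of $y$, $\bar w_\theta\in[0,1]$ is a quotient of two $O(r^{d-1})$-Lipschitz functions with denominator $\asymp r^d$, so it is $O(1/r)$-Lipschitz. Now \eqref{P2} gives $\int\bar w_\theta(1-\bar w_\theta)\,dy\gtrsim r$.

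For (b), note that $w_\theta(1-w_\theta)=\kappa S'_\kappa(s_\theta)$ and $|\nabla w_\theta|\le MS'_\kappa(s_\theta)$. Since $\kappa\le r$, inequality \eqref{P1} on $O_r(y)$ bounds the first term of $W_r$. For the second term, $|w_\theta-w_0|\le2MW$.

For (c), $|\nabla_x(\bar w_\theta(1-\bar w_\theta))|$ is at most the mean of $MS'_\kappa(s_\theta)$ on $O_r(y)$, and $|\nabla_x(w_\theta-w_0)|\le M(S'_\kappa(s_\theta)+S'_\kappa(s_0))$. Integrate in $y$ and $\theta$. The last claim follows from (a) and (b).
\end{proof}

Next we show that $W$ has no weak cut.

\begin{lemma}\label{lem:cut}
Let $s_0$ be row and column balanced. For all measurable $A\subset\Omega_1$ and $B\subset\Omega_2$,
\[
Q:=W(A\times B^c)+W(A^c\times B)\gtrsim\min\big(|A|+|B|,\ |A^c|+|B^c|\big).
\]
\end{lemma}

\begin{proof}
We may assume that $Q\le Q_0$ for a small constant $Q_0$, since otherwise the claim is trivial. For a function $u$ on $\Omega$, put
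\[
P_r(u)=r^{-d}\int_\Omega\int_{O_r(x)}|u(x)-u(x')|\,dx'\,dx .
\]
Clearly $P_r(u)\lesssim\|u\|_1$. For Lipschitz $u$, integration along segments in the convex set $\Omega$ gives $P_r(u)\lesssim r\|\nabla u\|_1$. The function $\Pi(r)=P_r(1_A)+P_r(1_B)$ is continuous on $[\kappa,r_0]$.

\emph{Step 1: $\Pi(\kappa)\lesssim Q$.} Let $x\in A$ and $x'\in A^c$ with $|x-x'|\le\kappa$. By \eqref{S}, $W(x,\cdot)\asymp W(x',\cdot)$. Lemma \ref{lem:smooth} therefore gives
\[
1\lesssim\int W(x,y)\,dy\lesssim\int_{B^c}W(x,y)\,dy+\int_BW(x',y)\,dy .
\]
Integrating over such pairs yields $P_\kappa(1_A)\lesssim Q$. The bound for $B$ is symmetric.

\emph{Step 2: for all $r\in[\kappa,r_0]$,}
\begin{equation}\label{boot}
\Pi(r)\le K_1\big(Q^{2/3}+\Pi(r)^{4/3}\big).
\end{equation}
Let $U(x)=\int_BW_r\,dy$ and $V(x)=\int_{B^c}W_r\,dy$, so that $U+V\ge c_0$. Put
\[
b(y)=r^{-d}\int_{O_r(y)}|1_B(y)-1_B(y')|\,dy' .
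\]
Then $0\le b\lesssim1$ and $\|b\|_1=P_r(1_B)$. By Lemma \ref{lem:smooth}(b) and Fubini's theorem,
\[
U\lesssim\int W\,(1_B+b)\,dy,\qquad V\lesssim\int W\,(1_{B^c}+b)\,dy .
\]
Consider the set
\[
Z=\{x\in A^c:U(x)\ge c_0/3\}\cup\{x\in A:V(x)\ge c_0/3\}.
\]
Integrate $U$ over $Z\cap A^c$ and $V$ over $Z\cap A$. By \eqref{L1}, $|Z|\lesssim Q+|Z|^{2/3}P_r(1_B)^{2/3}$, and Young's inequality gives
\[
|Z|\lesssim Q+P_r(1_B)^2 .
\]
Let $u$ be the truncation of $3U/c_0-1$ to $[0,1]$. We have $U<c_0/3$ on $A^c\setminus Z$ and $U>2c_0/3$ on $A\setminus Z$. As $U$ is continuous, $u=1_A$ and $\nabla u=0$ outside $Z$. By Lemma \ref{lem:smooth}(c) and \eqref{small} on $Z\times\Omega_2$,
\[
P_r(1_A)\le P_r(u)+P_r(1_A-u)\lesssim r\int_Z|\nabla U|+|Z|\lesssim|Z|^{2/3}\lesssim Q^{2/3}+P_r(1_B)^{4/3}.
\]
Adding the symmetric inequality proves \eqref{boot}.

\emph{Step 3: passage to scale one.} Let $\pi_0=(2K_1)^{-3}$. By \eqref{boot}, $\Pi(r)\le\pi_0$ implies $\Pi(r)\le2K_1Q^{2/3}$. For small $Q_0$ we have both $\Pi(\kappa)<\pi_0$ and $2K_1Q^{2/3}<\pi_0$. Thus $\Pi$ never takes the value $\pi_0$, and by continuity it stays below $\pi_0$. In particular,
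\[
2r_0^{-d}\big(|A||A^c|+|B||B^c|\big)=\Pi(r_0)\lesssim Q^{2/3}.
\]
After replacing both sets by their complements if necessary, $|A|\lesssim Q^{2/3}$. The column integrals of $W$ are $\gtrsim1$, so $|B|\lesssim Q+W(A\times B)\lesssim Q+|A|^{2/3}$. Hence $m=|A|+|B|\lesssim Q_0^{4/9}$. Finally,
\[
m\lesssim W(A\times\Omega_2)+W(\Omega_1\times B)=Q+2W(A\times B)\lesssim Q+m^{4/3}.
\]
For small $Q_0$ the last term is absorbed, and $m\lesssim Q$.
\end{proof}

Cheeger's argument turns this into a spectral gap.

\begin{lemma}\label{lem:gap}
Let $s_0$ be row and column balanced. For all bounded measurable $\alpha,\beta$ there is $\mu\in\R$ with
\[
\|\alpha-\mu\|_2^2+\|\beta-\mu\|_2^2\lesssim I:=\iint W\,(\alpha(x)-\beta(y))^2 .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be a median of $(\alpha,\beta)$ on the disjoint union of $\Omega_1$ and $\Omega_2$. We may assume that $\mu=0$. Put $\mathcal N^2=\|\alpha\|_2^2+\|\beta\|_2^2$. For $\lambda>0$, apply Lemma \ref{lem:cut} to the pair $\{\alpha|\alpha|>\lambda\}$, $\{\beta|\beta|>\lambda\}$ and to the pair $\{\alpha|\alpha|<-\lambda\}$, $\{\beta|\beta|<-\lambda\}$. Each pair occupies at most half of the disjoint union. Integration in $\lambda$ gives
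\[
\mathcal N^2\lesssim\iint W\,\big|\alpha|\alpha|-\beta|\beta|\big|\le\iint W\,|\alpha-\beta|\,(|\alpha|+|\beta|).
\]
Since $(|\alpha|+|\beta|)^2\le(\alpha-\beta)^2+4|\alpha||\beta|$, the Cauchy--Schwarz inequality and \eqref{L2} yield $\mathcal N^2\lesssim I^{1/2}(I+\mathcal N^2)^{1/2}$. Hence $\mathcal N^2\lesssim I$.
\end{proof}

\subsection{Regular Instances}

Now let the instance be regular with $\rho\ge3$, and put $\kappa=\max(\eps,h)$. We identify potentials and matrices with step functions on the cells $X_i$, $Y_j$, and $\|\cdot\|_2$ denotes the $L^2$ norm. Let $\nu$ be the probability measure with density $v_j/|Y_j|\asymp1$ on $Y_j$. To use Subsection \ref{sec:gap}, we show that the iterates are almost Lipschitz.

\begin{lemma}\label{lem:lip}
Each of $f^*$, $g^*$, $f^l$ $(l\ge2)$ and $g^l$ $(l\ge1)$ is bounded by $O(1)$ and is uniformly within $O(h)$ of an $O(1)$-Lipschitz function.
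\end{lemma}

\begin{proof}
The $i$-th row equation is $\Phi_i(f_i)=\Psi_i(f_i)$, where
\[
\Phi_i(\tau)=\sum_jv_jS_\eps(\tau+g_j-C_{ij}),\qquad\Psi_i(\tau)=\frac{\ub_i-\Delta_iS_\eps(\tau+t)}{a_i}\in\Big[\frac1\Lambda,1-\frac1\Lambda\Big].
\]
As $g^*$ and $C$ are bounded and $\eps\le1$, this forces $\|f^*\|_\infty\lesssim1$. The other vectors are bounded by Lemmas \ref{lem:max} and \ref{lem:D}.

If $|f_i-f_{i'}|\le K(|x_i-x_{i'}|+h)$ for all $i,i'$, then $\min_i(f_i+K|x-x_i|)$ is $K$-Lipschitz and within $2Kh$ of $f$. By Lemma \ref{lem:D}, the same construction proves the claim for $g^*$ and $g^l$. It remains to prove this inequality for a solution $f$ of the row equations, when $g$ is within $O(h)$ of an $O(1)$-Lipschitz function $\tilde g$.

Fix $i,i'$ and put $\Phi(\tau)=\int S_\eps(\tau+\tilde g(y)-c(x_i,y)-p_i)\,d\nu(y)$. Applying \eqref{P1} on $\Omega_2$ to the integrand shows that $\Phi'(\tau)\gtrsim1$ whenever $\Phi(\tau)\in[1/\Lambda,1-1/\Lambda]$. Let $\sigma=K_1(|x_i-x_{i'}|+h)$ with $K_1$ large. By (R2),
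\[
\Phi(\tau-\sigma)\le\Phi_i(\tau),\qquad\Phi_{i'}(\tau)\le\Phi(\tau+\sigma),\qquad|\Psi_i-\Psi_{i'}|\le\sigma .
\]
Suppose that $f_i-\sigma>f_{i'}+\sigma$. Since $\Psi_i$ is nonincreasing,
\[
\Psi_{i'}(f_{i'})\le\Phi(f_{i'}+\sigma)\le\Phi(f_i-\sigma)\le\Psi_i(f_i)\le\Psi_{i'}(f_{i'})+\sigma .
\]
So on $[f_{i'}+\sigma,f_i-\sigma]$ the function $\Phi$ has slope $\gtrsim1$ and increases by at most $\sigma$. Hence $f_i-f_{i'}\lesssim\sigma$.
\end{proof}

Consider two matrices $s_0,s_1$ of the form $f_i+g_j-C_{ij}$, built from the vectors of Lemma \ref{lem:lip} or their averages. They are within $O(h)=O(\kappa)$ of admissible functions $\tilde s_0,\tilde s_1$ with $M\lesssim1$. By \eqref{S}, the kernel $W$ defined from $s_0,s_1$ by \eqref{W} is pointwise comparable to the one defined from $\tilde s_0,\tilde s_1$.

Since $\kappa\ge\eps$, we have $S_\kappa\ge S_\eps/2$ and $1-S_\kappa\ge(1-S_\eps)/2$. Hence, after enlarging $M$, the function $\tilde s_0$ is row balanced if $s_0$ comes from a solution of the row equations. By \eqref{suma}, it is column balanced if $s_0$ comes from a solution of the column equations. Consequently:
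\begin{itemize}
\item $W$ always satisfies \eqref{L2};
\item $\int W\,dy\gtrsim1$ if $s_0$ solves the row equations;
\item the conclusion of Lemma \ref{lem:gap} holds for $W$ if $s_0=s^*$.
\end{itemize}
If $\eps<h$, then $|S_\eps(\tau)-S_\kappa(\tau)|\le e^{-|\tau|/h}\le4hS'_\kappa(\tau)$. So in all cases $|S_\eps-S_\kappa|\le4h_\eps S'_\kappa$, and \eqref{L2} gives
\begin{equation}\label{transfer}
S_\eps(s_1)-S_\eps(s_0)=W\cdot(s_1-s_0)+\mathcal R,\qquad\iint|\mathcal R|\,|\alpha(x)|\,|\beta(y)|\lesssim h_\eps\|\alpha\|_2\|\beta\|_2 .
\end{equation}

Lemma \ref{lem:gap} leaves the constant $\mu$ undetermined. To control it, we show that a fixed fraction of the producers operate well inside their intervals.

\begin{lemma}\label{lem:slack}
There is a constant $h_0>0$ with the following property. If $\Delta\ne0$ and $h_\eps\le h_0$, then $\zeta=S_\eps(f^*)$ satisfies $\int_{\Omega_1}\zeta(1-\zeta)\gtrsim1$.
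\end{lemma}

\begin{proof}
First let $h\le h_0$. Let $\tilde s$ be the admissible approximation of $s^*$, and put $u(x)=\int S_\kappa(\tilde s(x,y))\,d\nu(y)$. By \eqref{L2}, $\|\nabla u\|_2\lesssim1$. Extend $\ub_i/a_i$ and $\Delta_i/a_i$ to $\Lambda$-Lipschitz functions $b_1,b_2:\Omega_1\to[1/\Lambda,1]$. Let $\tilde\zeta$ be the truncation of $(b_1-u)/b_2$ to $[0,1]$. It is Lipschitz, and $\|\nabla\tilde\zeta\|_2\lesssim1$. The row equations say that
\[
\zeta_i=\frac{\ub_i/a_i-\sum_jv_jS_\eps(s^*_{ij})}{\Delta_i/a_i}.
\]
Since $|S_\eps(s^*)-S_\kappa(\tilde s)|\lesssim hS'_\kappa(\tilde s)$, Lemma \ref{lem:osc} gives $\int|\zeta-\tilde\zeta|\lesssim h$.

We have $\int\zeta\gtrsim k_1\gtrsim1$ and $\int(1-\zeta)\gtrsim k_2\gtrsim1$. For small $h_0$ the same holds for $\tilde\zeta$. By \eqref{P2} and the Cauchy--Schwarz inequality, $1\lesssim\|\tilde\zeta(1-\tilde\zeta)\|_2^2\le\int\tilde\zeta(1-\tilde\zeta)$. For small $h_0$ this bound passes to $\zeta$.

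In the remaining case $\eps\ge h>h_0$, and the claim follows from $\|f^*\|_\infty\lesssim1$.
\end{proof}

With these lemmas we can prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{res}, $E_l\le4\|\ub\|_1\lesssim1$ for all $l\ge1$. We may therefore assume that $h_\eps\le h_0$, and we may ignore the first two iterations. Put $\|q\|_*^2=\sum_jq_j^2/v_j$, so that $e_l\le\|q^l\|_*$.

\emph{Step 1: error bound.} We show that
\begin{equation}\label{EB}
G_l\lesssim\|q^l\|_*^2+h_\eps^2\qquad(l\ge1).
\end{equation}
Let $\alpha=f^{l+1}+t^l-f^*$ and $\beta=g^*-g^l+t^l$. By \eqref{gap}, $G_l\le J_l=-\sum_jq^l_j\beta_j$. Since $\nabla F(\Xi^*)=0$, we also have
\[
J_l=\sum_{i,j}\eta_{ij}\big[S_\eps(s^*_{ij}+\alpha_i-\beta_j)-S_\eps(s^*_{ij})\big](\alpha_i-\beta_j)+\sum_i\Delta_i\big[S_\eps(f_i^*+\alpha_i)-S_\eps(f_i^*)\big]\alpha_i .
\]
All terms are nonnegative, and $\eta_{ij}\asymp|X_i||Y_j|$. Apply \eqref{transfer} with $s_0=s^*$. Take $\mu$ from Lemma \ref{lem:gap} and put $\mathcal N^2=\|\alpha-\mu\|_2^2+\|\beta-\mu\|_2^2$. Then
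\[
\mathcal N^2\lesssim J_l+\iint|\mathcal R|\big(|\alpha-\mu|+|\beta-\mu|\big)\lesssim J_l+h_\eps\mathcal N,\qquad\text{so}\qquad\mathcal N^2\lesssim J_l+h_\eps^2 .
\]
If $\Delta=0$, then $\sum_jq^l_j=0$, and so $J_l\lesssim\|q^l\|_*\mathcal N$. If $\Delta\ne0$, then \eqref{S}, $\eps\le1$ and $|\alpha_i|\lesssim1$ give
\[
\big[S_\eps(f_i^*+\alpha_i)-S_\eps(f_i^*)\big]\alpha_i\ge\zeta_i(1-\zeta_i)\big(1-e^{-|\alpha_i|/\eps}\big)|\alpha_i|\gtrsim\zeta_i(1-\zeta_i)\alpha_i^2 .
\]
By Lemma \ref{lem:slack} and $\Delta_i\gtrsim|X_i|$, it follows that $\mu^2\lesssim\int\zeta(1-\zeta)\alpha^2+\mathcal N^2\lesssim J_l+h_\eps^2$. Hence $\|\beta\|_2^2\lesssim J_l+h_\eps^2$. In both cases $J_l\lesssim\|q^l\|_*(J_l+h_\eps^2)^{1/2}$, which proves \eqref{EB}.

\emph{Step 2: sufficient decrease.} We show that
\begin{equation}\label{SD}
\|q^l\|_*^2\lesssim G_{l-1}-G_l+h_\eps^2\qquad(l\ge2).
\end{equation}
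Now let $\alpha=f^l-f^{l+1}$, and let $s$ be the matrix at $\Xi^l$. The matrix $s$ solves the row equations, and $(s_{ij}+\alpha_i)$ solves the column equations. Hence
\[
q_j^l=-\sum_i\eta_{ij}\big[S_\eps(s_{ij}+\alpha_i)-S_\eps(s_{ij})\big].
\]
Testing this against $q^l_j/v_j$ and using \eqref{transfer} and \eqref{L2}, we get $\|q^l\|_*\lesssim\|\alpha\|_2+h_\eps$.

The convex function $\psi(\theta)=F(f^{l+1}+\theta\alpha,g^l,t^l)$ has $\psi'(0)=0$ and $\psi(1)\le F(\Xi^{l-1})$. Therefore
\[
G_{l-1}-G_l\ge\psi(1)-\psi(\tfrac12)\ge\tfrac12\big(\psi'(\tfrac12)-\psi'(0)\big)\ge\tfrac12\sum_{i,j}\eta_{ij}\big[S_\eps(s_{ij}+\alpha_i/2)-S_\eps(s_{ij})\big]\alpha_i ,
\]
where we dropped the nonnegative slack terms. Apply \eqref{transfer} with $s_0=s$ and use $\int W\,dy\gtrsim1$. This gives $\|\alpha\|_2^2\lesssim G_{l-1}-G_l+h_\eps\|\alpha\|_2$, and \eqref{SD} follows.

\emph{Step 3: conclusion.} By \eqref{EB} and \eqref{SD}, $G_l\le K_1(G_{l-1}-G_l+h_\eps^2)$ for $l\ge2$. With $\vartheta=K_1/(K_1+1)<1$, this reads $G_l\le\vartheta(G_{l-1}+h_\eps^2)$. By \eqref{gap}, $G_1\lesssim1$, so $G_l\lesssim\vartheta^l+h_\eps^2$. Finally, \eqref{res} and \eqref{SD} give
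\[
E_{l+1}\le2\|q^l\|_*\lesssim(G_{l-1}+h_\eps^2)^{1/2}\lesssim\vartheta^{l/2}+h_\eps .\qedhere
\]
\end{proof}

\section{Sharpness: The 2D Case}\label{sec:2d}

In this section, we show that the rank condition in Theorem \ref{thm:main} cannot be weakened. Let $\Omega_1=\Omega_2=[-\frac12,\frac12]^d$ and $c=|x-y|^2$. For even $n$, let $x_i=y_i$ be the $N=n^d$ cell centers of the uniform grid, and take
\[
p=0,\qquad\ul_i=\ub_i=v_i=1/N,\qquad\eta_{ij}=2/N^2,\qquad\eps=h=1/n .
\]
These instances are regular with $\Lambda=2$ and $\rho=d$. For $d\ge3$, Theorem \ref{thm:main} gives a linear rate independent of $n$. This fails in the plane.

\begin{theorem}\label{thm:2d}
Let $d=2$. For every sufficiently large even $n$ there is a starting point with $\|g^0\|_\infty\le1$ such that
\[
\liminf_{l\to\infty}E_l^{1/l}\ge1-K\eps\ln^2(1/\eps).
\]
\end{theorem}

\begin{proof}
The vectors $f_i^*=g_i^*=|x_i|^2$ give $s^*_{ij}=2x_i\cdot x_j$. They are optimal, because the grid is centrally symmetric and $S_\eps(\tau)+S_\eps(-\tau)=1$. Let $H_{ij}=2N^{-2}S'_\eps(2x_i\cdot x_j)$ and $\mathcal P=\operatorname{diag}(H\one)^{-1}H$. The matrix $\mathcal P$ is stochastic with positive entries, and it is self-adjoint for the weights $H\one$. By implicit differentiation, the smooth map $g^l\mapsto g^{l+1}$ has Jacobian $\mathcal P^2$ at $g^*$.

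First we show that $\sum_{ij}H_{ij}\gtrsim1$. At least half of the grid points $x=(x',x'')$ satisfy $|x'|\ge|x''|$. For each of them and each of the $n$ values of $y''$, the grid value $y'$ nearest to $-x''y''/x'$ gives $|2x\cdot y|\le\eps$. So at least $Nn/2$ entries of $H$ are $\gtrsim nN^{-2}$.

Next let $\chi_i=\sign(x_i'x_i'')$. If $\chi_i=\chi_j$, then $|x_i\cdot x_j|=|x_i'x_j'|+|x_i''x_j''|$. With $\sigma,\tau$ running over the one-dimensional grid, \eqref{S} gives
\[
\sum_{\chi_i=\chi_j}H_{ij}\le\frac2\eps\Big(\frac1{n^2}\sum_{\sigma,\tau}e^{-2|\sigma\tau|/\eps}\Big)^2\le\frac2\eps\Big(\frac1n\sum_\sigma\frac\eps{|\sigma|}\Big)^2\lesssim\eps\ln^2n .
\]
The middle step holds because the midpoint rule underestimates the integral of a function that is convex on each cell. The Rayleigh quotient $\sum H_{ij}\chi_i\chi_j/\sum H_{ij}$ of $\mathcal P$ is therefore at most $-1+O(\eps\ln^2n)$. Hence the largest eigenvalue $\lambda$ of $\mathcal P^2$ on $\R^N/\R\one$ satisfies $1-K\eps\ln^2n\le\lambda<1$, and $\lambda>0$ for large $n$.

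Now fix $n$. The iteration commutes with adding constants, so it acts on $\xi=g-g^*$ modulo constants. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is in the $\lambda$-eigenspace and $\xi_2$ is orthogonal to it. For some $\lambda'<\lambda$, one iteration gives
\[
\xi_1^+=\lambda\xi_1+o(|\xi|),\qquad|\xi_2^+|\le\lambda'|\xi_2|+o(|\xi|).
\]
So the set $\{\xi\ne0:|\xi_2|\le|\xi_1|\le r\}$ is invariant for small $r$, and every orbit in it has $|\xi^l|^{1/l}\to\lambda$. Choose $g^0$ close to $g^*$ with $\xi^0$ in this set; note that $\|g^*\|_\infty\le1/2$. The residual $E_l$ is the $\ell_1$ norm of the full gradient of $F$ at $(f^l,g^l)$, and the Hessian of $F$ in $(f,g)$ is positive definite modulo the shift. Hence $E_l$ is at least a fixed multiple of $|\xi^l|$ for large $l$, which proves the theorem.
\end{proof}

\section{Application: The Unregularized OPT Model}\label{sec:app}

Since a small $\eps$ costs no extra iterations, the linear program \eqref{opt} can be solved to the accuracy of the mesh in logarithmically many of them.

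\begin{corollary}
Consider a regular instance with $\rho\ge3$. Let $h\le\delta\le1/2$ and $\eps=\delta$. After $O(\ln(1/\delta))$ iterations of GAS-I or GAS-II, the plan satisfies the demand and capacity constraints exactly, and it violates the production bounds by at most $\delta$ in $\ell_1$. Its cost exceeds the optimal value of \eqref{opt} by at most $O(\delta)$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} gives $E_l\le\delta$ for some $2\le l\lesssim\ln(1/\delta)$. We omit the index $l$ on the iterates. The claims on the constraints follow from the column equations and $0\le z\le\Delta$. Let $\gamma'$ solve \eqref{opt}, and put $z'=\ub-\gamma'\one$. The two plans have the same column sums, and $C_{ij}=(f_i+t)+(g_j-t)-s_{ij}$. Hence
\[
\langle C,\gamma-\gamma'\rangle=\langle f+t,\gamma\one+z-\ub\rangle+\langle f+t,z'-z\rangle+\langle s,\gamma'-\gamma\rangle .
\]
The first term is $O(\delta)$ by Lemmas \ref{lem:max} and \ref{lem:lip}. For $\theta\in[0,1]$ we have $\tau(\theta-S_\eps(\tau))\le|\tau|e^{-|\tau|/\eps}\le\eps$. So the other two terms add up to at most $\eps(\sum_i\Delta_i+\sum_{ij}\eta_{ij})\lesssim\delta$.
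\end{proof}

\section{Conclusions and Outlook}\label{sec:end}

For regular instances of rank at least three, we have replaced the bound \eqref{old} by $O(\log(1/\delta))$, with a constant independent of the problem size and of the regularization. The result covers both GAS algorithms, and the rank condition is sharp. Uniform polynomial bounds hold for every positive rank without continuity of the marginals.

Several questions remain open. When $\eps<h$ and $\delta$ is far below $h$, only Theorem \ref{thm:gen} applies, and we do not know whether the term $h_\eps$ in Theorem \ref{thm:main} has the best order. We do not claim that the exponents in Theorem \ref{thm:rough} are optimal. Finally, the product form of the capacity is what gives bounded, almost Lipschitz potentials, so general capacities would require a substitute for Lemmas \ref{lem:D} and \ref{lem:lip}.

\begin{thebibliography}{99}
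\bibitem{AD} G. Acosta and R. G. Dur\'an, \emph{An optimal Poincar\'e inequality in $L^1$ for convex domains}, Proc. Amer. Math. Soc., 132 (2004), pp. 195--202.
\bibitem{CCW} A. Carbery, M. Christ, and J. Wright, \emph{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc., 12 (1999), pp. 981--1015.
\bibitem{Che} J. Cheeger, \emph{A lower bound for the smallest eigenvalue of the Laplacian}, in Problems in Analysis, Princeton University Press, 1970, pp. 195--199.
\bibitem{CDV} L. Chizat, A. Delalande, and T. Va\v skevi\v cius, \emph{Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings}, arXiv:2407.01202, 2024.
\bibitem{DGK} P. Dvurechensky, A. Gasnikov, and A. Kroshnin, \emph{Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm}, in Proceedings of the 35th International Conference on Machine Learning, 2018.
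\bibitem{FWW} J. Fan, T. Wu, and H. Wu, \emph{The optimal production transport: Model and algorithm}, arXiv:2406.03090, 2024.
\bibitem{FL} J. Franklin and J. Lorenz, \emph{On the scaling of multidimensional matrices}, Linear Algebra Appl., 114/115 (1989), pp. 717--735.
\bibitem{GNR} A. Gonz\'alez-Sanz, M. Nutz, and A. Riveros Valdevenito, \emph{Polyak--\L ojasiewicz inequality for quadratically regularized optimal transport}, arXiv:2605.27175, 2026.
\bibitem{He} K. He, \emph{Dimension-free Sinkhorn for optimal transport: Bypassing extremal costs}, arXiv:2604.03787, 2026.
\bibitem{Hor} L. H\"ormander, \emph{Oscillatory integrals and multipliers on $FL^p$}, Ark. Mat., 11 (1973), pp. 1--11.
\bibitem{KM} J. Korman and R. J. McCann, \emph{Optimal transportation with capacity constraints}, Trans. Amer. Math. Soc., 367 (2015), pp. 1501--1521.
\bibitem{LT} Z.-Q. Luo and P. Tseng, \emph{Error bounds and convergence analysis of feasible descent methods: A general approach}, Ann. Oper. Res., 46 (1993), pp. 157--178.
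\bibitem{Pey} G. Peyr\'e, \emph{Robust sublinear convergence rates for iterative Bregman projections}, arXiv:2602.01372, 2026.
\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.
\bibitem{Wang} G. Wang, \emph{Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis}, arXiv:2606.28973, 2026.
\bibitem{DRM} T. Wu, Q. Cheng, Z. Wang, C. Zhang, B. Bai, Z. Huang, and H. Wu, \emph{The double regularization method for capacity constrained optimal transport}, arXiv:2212.00354, 2022.
\end{thebibliography}

\end{document}
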